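# Sharp remote contiguity thresholds for random graphs with independent edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remote contiguity at rate $e^{-L_n}$ transfers a property of the Erdős–Rényi graph to a perturbed graph, provided the property fails with probability $o(e^{-L_n})$. We ask how large $L_n$ may be if the perturbed graph has independent edges, with otherwise arbitrary probabilities. At criticality, all such perturbations have a largest component of order $n^{2/3}$ if and only if $L_n=O(n^{1/3})$. All those whose mean degree has a limiting position in the critical window obey Aldous's limit theorem for component sizes if and only if $L_n=o(n^{1/3}\log\log n)$, and we describe the new limits that appear at this scale. For fixed mean degree $\lambda<1$ and $a>1/(\lambda-1-\log\lambda)$, the bound $a\log n$ on component sizes is first lost at $L_n\sim(1-\lambda)a\log n\log\log n$. We also find thresholds with exact constants for the size of the giant component, and for connectedness and disconnectedness at logarithmic mean degree.

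**Keywords** random graphs, remote contiguity, relative entropy, critical window, graph connectivity

**MSC** 05C80, 05C40, 60B10, 60G30.

## 1 Connectivity under perturbation

How far can the edge probabilities of an Erdős–Rényi (*ER*) graph be moved before its connectivity changes? Janson (2010) gave conditions for contiguity, under which every property that holds with high probability (whp) survives. Kleijn and Rizzelli (2024) reach larger perturbations through *remote contiguity* (Kleijn, 2021). Given $L_n\to\infty$, one writes $Q_n\lhd e^{L_n}P_n$ if
$$P_n(A_n)=o(e^{-L_n})\quad\Rightarrow\quad Q_n(A_n)=o(1)$$
for all events $A_n$. They apply this with $L_n=O(\log n)$ to the giant component, subcritical fragmentation, critical component sizes and connectedness. They also point out a limitation: at criticality the method reaches shifts of the mean degree of order $\sqrt{\log n/n}$, far short of the width $n^{-1/3}$ of the critical window.

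If $Q_n$ may be any law, such limitations cannot be removed. Conditioning $P_n$ on the failure event $A_n$ destroys the property, and gives a law that is remotely contiguous with $L_n=-\log P_n(A_n)$. But the perturbations of interest have independent edges, and conditioned laws generally do not. This suggests the following question.

*At which rate of remote contiguity does the first graph with independent edges lose the property?*

### 1.1 Perturbations with independent edges

Let $P_{\lambda,n}$ be the *ER* law with edge probability $\lambda/n$, where $\lambda$ may depend on $n$. Let $\mathscr N(\lambda,L)$ be the class of all sequences $(Q_n)$ of graph laws with independent edges such that $Q_n\lhd e^{L_n}P_{\lambda,n}$. We call $L^*_n$ the *threshold* of a property if, for every $0<\delta<1$, it holds whp for all members of $\mathscr N(\lambda,(1-\delta)L^*)$ and fails whp for some member of $\mathscr N(\lambda,(1+\delta)L^*)$.

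Write $\mathscr C_{\max}$ for the largest component, $\zeta(\lambda)$ for the survival probability of a Poisson($\lambda$) branching process, and $I_\lambda=\lambda-1-\log\lambda$. We prove the following thresholds.

| Regime | Property | Threshold |
|---|---|---|
| fixed $\lambda>1$, $\frac12<\nu<1$ | $\lvert\mathscr C_{\max}\rvert$ is within $n^\nu$ of $\zeta(\lambda)n$ | $n^{2\nu-1}/(4\lambda\zeta'(\lambda)^2)$ |
| fixed $\lambda<1$, $a>1/I_\lambda$ | $\lvert\mathscr C_{\max}\rvert\le a\log n$ | $(1-\lambda)a\log n\log\log n$ |
| $\lambda-\log n\to\infty$, $\lambda=O(\log n)$ | connected | $\lambda$ |
| $\lambda=\kappa\log n$, fixed $0<\kappa<1$ | disconnected | $\gamma(\kappa)\,n\log n$ |

Here
$$\gamma(\kappa)=1+\frac\kappa2-\max_{k=1,2,\dots}\frac{3+\log(\kappa k)}{2k}.\tag{1.1}$$

Our main result, theorem 4.3, concerns $\lambda=1$, where there are two scales. Components of order $n^{2/3}$ are guaranteed exactly when $L_n=O(n^{1/3})$, so remote contiguity and independence together recover the whole critical window. The mean degree determines the limit law of the component sizes exactly when $L_n=o(n^{1/3}\log\log n)$.

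The double logarithm is the price per vertex of building a connected cluster. A cluster of $m=n^{1/3}$ vertices costs relative entropy $\log n$ per vertex if its edges are prescribed, and about $\log m$ per vertex if it is a star with random leaves. A prescribed path of $m/\log n$ vertices, each with $\log n$ random leaves, costs only about $\log\log n$ per vertex. Lemma 3.3 shows that this is optimal to first order.

Critical scaling limits are known for rank-one graphs (Aldous, 1997; Aldous and Limic, 1998; Bhamidi et al., 2010, 2012) and for more general kernel models under regularity assumptions (Baslingker et al., 2023; Hu and Sun, 2026). The giant component and connectedness of kernel models are treated by Bollobás et al. (2007) and Devroye and Fraiman (2014). We assume no kernel and allow all edge probabilities in $[0,1]$. Several of our extremal perturbations use probabilities $0$ or $1$.

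Deviation estimates for component sizes (Puhalskii, 2005; Biskup et al., 2007; Andreis et al., 2021) concern $-\log P_n(A_n)$, the threshold for unrestricted $Q_n$. Minimizing entropy over product measures instead is the mean-field problem of nonlinear large deviations (Chatterjee and Dembo, 2016), where one seeks conditions under which the two agree. Here they can differ in order: $-\log P_n(A_n)$ is $O(\log n)$ in the second row of the table and $o(n)$ in the fourth.

Section 2 fixes notation and recalls the critical limit. Section 3 relates rates to entropy and estimates the effects of large and small perturbations. Section 4 treats the connectivity properties in turn, and section 5 discusses the results. Appendix A contains a truncation lemma.

## 2 *ER* graphs and their critical limit

Throughout, $P_n=P_{\lambda,n}$ and $p=\lambda/n>0$. The graph $G\sim Q_n$ on $[n]$ contains the pairs $e=uv$ independently with probabilities $q_e\in[0,1]$. We often suppress the index $n$. Define
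$$\bar\lambda_n=\frac{2}{n-1}\sum_eq_e,\qquad \theta_n=n^{1/3}(\bar\lambda_n-1),\qquad \Delta_u=\sum_{v\ne u}|q_{uv}-p|.$$
Given $\epsilon>0$, the vertices in $H_\epsilon=\{u:\Delta_u>\epsilon\}$ are called *heavy* and the others *light*. The relative entropy of $Q_n$ with respect to $P_n$ is
$$K_n=\sum_eh_e,\qquad h_e=q_e\log\frac{q_e}p+(1-q_e)\log\frac{1-q_e}{1-p}.$$

Let $l^2_\downarrow$ be the space of nonincreasing, nonnegative, square-summable sequences. Let $\mathbf X(G)\in l^2_\downarrow$ list the component sizes of $G$ divided by $n^{2/3}$, and let $S(G)$ be the sum of the squared, unscaled component sizes.

**Theorem 2.1** (Aldous, 1997; Janson and Spencer, 2007, theorem 1.1). *If $G$ is homogeneous and $\theta_n\to\theta\in\mathbb R$, then $\mathbf X(G)$ converges in distribution in $l^2_\downarrow$ to a sequence $X^\theta$ with positive entries. As $\epsilon\downarrow0$,*
$$\sum_iX_i^\theta1_{\{X^\theta_i\ge\epsilon\}}-\sqrt{2/(\pi\epsilon)}\to\theta\quad\text{in probability}.\tag{2.1}$$

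Denote the law of $X^\theta$ by $\mu_\theta$. It is standard that, in probability, $X_1^\theta\to\infty$ as $\theta\to\infty$ and $\|X^\theta\|_2\to0$ as $\theta\to-\infty$. For the classical facts about non-critical *ER* graphs used below, see van der Hofstad (2017). All our arguments apply along subsequences.

## 3 Entropy of remotely contiguous *ER* graphs

### 3.1 Rates and relative entropy

For every real $t$,
$$h_e\ \ge\ q_e\log(q_e/p)-q_e+p\ \ge\ tq_e-p(e^t-1).\tag{3.1}$$
The first inequality is an equality up to $O((q_e-p)^2)$ when $p,q_e\le\frac12$. Also, $h_e\le q_e\log(q_e/p)$ when $q_e\ge p$.

Since $e^t-1-t\le t^2$ for $|t|\le1$, we have $|q_e-p|\le h_e/\eta+\eta p$ for $0<\eta\le1$. Hence
$$\sum_e\bigl(|q_e-p|-\eta p\bigr)_+\le K_n/\eta.\tag{3.2}$$
For $\epsilon\le2\lambda$, the choice $\eta=\epsilon/(2\lambda)$ gives $\Delta_u\le(2\lambda/\epsilon)\sum_vh_{uv}+\epsilon/2$, and therefore
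$$\epsilon|H_\epsilon|\le\sum_{u\in H_\epsilon}\Delta_u\le8\lambda K_n/\epsilon.\tag{3.3}$$
If $\lambda$ is fixed and $K_n=o(n)$, convexity of $h_e$ in $q_e$ shows that $\bar\lambda_n\to\lambda$ and
$$K_n\ge(1+o(1))\frac{n(\bar\lambda_n-\lambda)^2}{4\lambda},\tag{3.4}$$
with asymptotic equality for homogeneous $Q_n$.

**Lemma 3.1.** *Assume that $n^{-2}\le p\le\frac12$.*

*(i) If $(Q_n)\in\mathscr N(\lambda,L)$, then $K_n\le L_n+O(\sqrt{L_n\log n}+\log n)$.*

*(ii) If $(L_n-K_n)/\sqrt{L_n\log n}\to\infty$, then $(Q_n)\in\mathscr N(\lambda,L)$.*

*Proof.* For $z\ge0$ we have
$$z\log^2z\le(2+\log_+z)(z\log z-z+1).$$
For $z=e^{-s}\le1$ this reads $s^2/2\le e^s-1-s$, and for $z=e^s\ge1$ it reduces to $\tanh(s/2)\le s/2$. Apply it to the likelihood ratio of each edge, which is at most $n^2$, and take $P_n$-expectations. It follows that $\Lambda=\log(dQ_n/dP_n)$ has $Q_n$-mean $K_n$ and $Q_n$-variance at most $(2+2\log n)K_n$.

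Markov's inequality gives $P_n(\Lambda>L_n+\log n)\le e^{-L_n}/n$. In case (i) this event therefore has $Q_n$-probability $o(1)$. Chebyshev's inequality yields $K_n\le L_n+\log n+O(\sqrt{K_n\log n})$, which proves (i). For (ii), apply Chebyshev's inequality in
$$Q_n(A_n)\le Q_n(\Lambda>L_n)+e^{L_n}P_n(A_n).\qquad\square$$

**Remark 3.2.** The February 2024 version of Kleijn and Rizzelli (2024) states a criterion for homogeneous perturbations with exponent $n(\bar\lambda_n-\lambda)^2/(2\lambda)$. When this is much larger than $\log n$, lemma 3.1 and (3.4) show that the sharp exponent is asymptotically half of it. We do not use that criterion.

### 3.2 Large perturbations and the cost of a cluster

The next lemma is the source of the double logarithms. Decomposing a component into heavy vertices and the light paths attached to them is a familiar device; see, for example, Bollobás et al. (2007).

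**Lemma 3.3.** *Fix $\lambda>0$, $0<\epsilon\le2\lambda$, $0<\rho<1$ and $a>1/I_\rho$. Assume that $K_n\le L$, where $1\le L=o(n)$, and put $\ell=\log(n/L)$ and $H=H_\epsilon$. Let $\Gamma$ have independent edges with probabilities $r_e\le q_e$, such that $\sum_vr_{uv}\le\rho$ for every light $u$. Then the union $U$ of the components of $\Gamma$ larger than $a\log n$ satisfies*
$$|U|\le\frac{1+o_P(1)}{1-\rho}\,\frac L{\log\ell},\qquad |U\cap H|=o_P\Bigl(\frac L{\log\ell}\Bigr).$$

*Proof.* For $v\in H$, put $d_v=\sum_{u\notin H}r_{uv}$. By (3.3), $|H|+\sum_{v\in H}d_v=O(L)$.

*Light components.* Consider the branching process in which an individual of type $u$ has a child of each light type $u'$ independently with probability $r_{uu'}$. For light $u$, its total progeny $Z_u$ stochastically dominates the size of the component of $u$ in $\Gamma-H$. Every offspring number $Y$ satisfies $\mathbb EY\le\rho$ and $\mathbb Ee^{tY}\le\exp(\rho(e^t-1))$ for $t>0$. If $Z_u>k$, the first $k$ individuals have at least $k$ children in total. Taking $t=-\log\rho$, we obtain
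$$\mathbb EZ_u\le(1-\rho)^{-1},\qquad \mathbb P(Z_u>k)\le e^{-kI_\rho}.\tag{3.5}$$
Thus whp every component in $U$ meets $H$.

*Few heavy vertices are joined.* Let $H^*$ be the set of heavy vertices whose component contains another heavy vertex. For light $u$, let $g_u$ be the total $r$-weight of the walks from $u$ that stop on first entering $H$. This is an absorption probability of a substochastic chain, so $g_u\le1$. Reversing the walks gives $\sum_{u\notin H}g_u\le\sum_{v\in H}d_v/(1-\rho)$. Set $g_u=1$ on $H$, so that $\|g\|_1=O(L)$.

Counting paths gives $\mathbb E|H^*|\le\sum_{v\in H}\sum_{u\ne v}q_{uv}g_u$. Use (3.1) with $t=\ell g_u$, together with $e^{\ell g_u}-1\le g_ue^\ell$ and $pe^\ell=\lambda/L$. This yields
$$\ell\,\mathbb E|H^*|\le2K_n+pe^\ell|H|\,\|g\|_1=O(L).\tag{3.6}$$

*High degrees are expensive.* If $d_v>1$, then (3.1) with $t=\log d_v$ gives $d_v(\log d_v-\lambda)\le\sum_{u\notin H}h_{uv}$. Each pair occurs at most once when we sum over $v\in H$. So for $D>e^\lambda$,
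$$\sum_{v\in H}d_v1_{\{d_v>D\}}\le\frac L{\log D-\lambda}.\tag{3.7}$$

Let $R_v$ be the number of light vertices reached from $v\in H$ by paths that contain no other heavy vertex, and put $m_v=d_v/(1-\rho)$. Then $R_v$ is stochastically dominated by $\sum_{u\notin H}\xi_uZ_u$, where all variables are independent and $\xi_u$ is Bernoulli($r_{uv}$). By (3.5), this sum has mean at most $m_v$ and variance $O(d_v)$. Hence $\mathbb E(R_v-m_v)_+^2=O(d_v)$.

Put $T=\ell/(\log\ell)^2$. For $0<\delta<1$, distinguishing whether $R_v\le(1+\delta)m_v$ shows that
$$R_v1_{\{R_v>T\}}\le(1+\delta)m_v1_{\{m_v>T/2\}}+\frac4{\delta^2T}(R_v-m_v)_+^2.$$
Sum over $v\in H$. The last terms contribute $O_P(L/T)=o_P(L/\log\ell)$. Since $\log T\sim\log\ell$ and $\delta$ is arbitrary, (3.7) gives
$$\Sigma:=\sum_{v\in H}R_v1_{\{R_v>T\}}\le\frac{1+o_P(1)}{1-\rho}\,\frac L{\log\ell}.$$

Finally, if $v\in(U\cap H)\setminus H^*$, then $1+R_v>a\log n$, so $R_v>T$ for large $n$. Therefore, whp,
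$$|U\cap H|\le|H^*|+\Sigma/T,\qquad |U|\le|U\cap H|+T|H^*|+\Sigma.$$
By (3.6), $T|H^*|=O_P(L/(\log\ell)^2)$, and both assertions follow. $\square$

### 3.3 Small perturbations

Uniformly small perturbations are handled by a second moment over hidden labels, as in Mossel et al. (2015), combined with the permutation martingale of Maurey (1979).

**Lemma 3.4.** *Fix $\lambda>0$ and suppose that $|q_e-p|\le\eta p$ for all $e$, where $\eta\to0$. Write $\bar P=P_{\bar\lambda_n,n}$. For every isomorphism-invariant event $A$,*
$$\bigl(Q_n(A)-\bar P(A)\bigr)^2\le\bigl(e^{O(n\eta^4)}-1\bigr)\bar P(A).$$

*Proof.* Let $\tilde Q$ be the law of $G$ after a uniformly random relabelling, so that $\tilde Q(A)=Q_n(A)$. Put $\bar p=\bar\lambda_n/n$ and $w_e=q_e-\bar p$. For a uniform permutation $\sigma$,
$$\mathbb E_{\bar P}\Bigl(\frac{d\tilde Q}{d\bar P}\Bigr)^2=\mathbb E\prod_e\Bigl(1+\frac{w_ew_{\sigma e}}{\bar p(1-\bar p)}\Bigr)\le\mathbb Ee^{\Phi},\qquad\Phi=\sum_e\frac{w_ew_{\sigma e}}{\bar p(1-\bar p)}.$$
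Since $\sum_ew_e=0$, we have $\mathbb E\Phi=0$. A transposition changes at most $2n$ terms of $\Phi$, each of size $O(\eta^2/n)$. The martingale that exposes $\sigma(1),\sigma(2),\dots$ therefore has increments $O(\eta^2)$, and the Azuma–Hoeffding bound gives $\mathbb Ee^\Phi\le e^{O(n\eta^4)}$. Conclude by Cauchy–Schwarz. $\square$

## 4 Thresholds for connectivity properties

### 4.1 The size of the giant component

**Theorem 4.1.** *Fix $\lambda>1$, $\frac12<\nu<1$ and $b>0$, and let $L_n=bn^{2\nu-1}$. Every member of $\mathscr N(\lambda,L)$ satisfies*
$$|\mathscr C_{\max}|=n\zeta(\bar\lambda_n)+o_P(n^\nu).$$
*The property $\bigl||\mathscr C_{\max}|-n\zeta(\lambda)\bigr|\le n^\nu$ has threshold $n^{2\nu-1}/(4\lambda\zeta'(\lambda)^2)$.*

*Proof.* By lemma 3.1, $K_n\le(1+o(1))L_n$. Put $\eta=(L_n/n)^{1/3}$, $k=\lceil\log^2n\rceil$ and $\epsilon=(\lambda-1)/4$. Let $N(\cdot)$ count the vertices in components larger than $k$. Changing one edge changes $N$ by at most $2k$.

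Define $G^0$ by moving each $q_e$ to the nearest point of $[(1-\eta)p,(1+\eta)p]$. Define $G^*\subseteq G$ by the probabilities $q_e^*=\min(q_e,(1+\eta)p)$ between light vertices, and $q_e^*=0$ otherwise. By (3.2) and (3.3), the three graphs can be coupled to differ in $O_P(L_n/\eta)$ edges. As $L_n/\eta=O(n^\nu(L_n/n)^{1/6})$, their values of $N$ differ by $o_P(n^\nu)$. The mean degree parameter $\lambda'$ of $G^0$ equals $\bar\lambda_n+o(n^{\nu-1})$.

Under $P_{\lambda',n}$, the first $k$ exploration steps can be coupled with a Poisson branching process with error $O(k^2/n)$. Finite progeny has an exponential tail, uniformly for $\lambda'$ near $\lambda$. Hence $\mathbb EN=n\zeta(\lambda')+O(k^2)$. The edge-exposure martingale of $N$ has increments at most $2k$ and total conditional variance $O(nk^2)$. By Freedman's (1975) inequality, for fixed $\delta>0$,
$$P_{\lambda',n}\bigl(|N-n\zeta(\lambda')|>\delta n^\nu\bigr)\le e^{-\Omega(L_n/k^2)}.$$
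Since $n\eta^4=o(L_n/k^2)$, lemma 3.4 gives $N(G^0)=n\zeta(\bar\lambda_n)+o_P(n^\nu)$.

It remains to show that $G^*$ whp has at most one component larger than $k$, for then $N(G^*)\le|\mathscr C_{\max}|\le N(G)$ whp. We follow Janson et al. (2000, theorem 5.4). Explore $G^*$ from a light vertex, processing one vertex per step, until the exploration dies or at least $\epsilon n/(2\lambda)$ vertices have been found. As $q_e^*\le2p$ and $|H_\epsilon|=o(n)$, the number of new vertices in each step has conditional mean at least $1+2\epsilon-o(1)$.

By Chernoff's bound, whp every such exploration that runs for $t\ge k$ steps finds at least $(1+\epsilon)t$ vertices in those steps. So explorations of components larger than $k$ stop with $\Omega(n)$ unprocessed vertices. If two of them are disjoint, the pairs between their unprocessed sets $A$ and $A'$ are unexamined. By (3.2), the sum of their probabilities is at least
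$$p|A||A'|-\sum_e|q_e-p|=\Omega(n).$$
They contain no edge with probability $e^{-\Omega(n)}$, and a union bound over starting vertices proves uniqueness.

By (3.4), $n|\zeta(\bar\lambda_n)-\zeta(\lambda)|\le(\zeta'(\lambda)\sqrt{4\lambda b}+o(1))n^\nu$. By lemma 3.1(ii), homogeneous members of $\mathscr N(\lambda,L)$ attain every smaller constant. This gives the threshold. $\square$

### 4.2 Fragmentation below the critical point

**Theorem 4.2.** *Fix $0<\lambda<1$, let $\log n\ll L_n\ll n$, and put*
$$M_n=\max\Bigl\{\frac{\log n}{I_\lambda},\ \frac{L_n}{(1-\lambda)\log\log(n/L_n)}\Bigr\}.$$
*For every $0<\delta<1$, all members of $\mathscr N(\lambda,L)$ have $|\mathscr C_{\max}|\le(1+\delta)M_n$ whp, and some member has $|\mathscr C_{\max}|\ge(1-\delta)M_n$ whp. In particular, for $a>1/I_\lambda$, the property $|\mathscr C_{\max}|\le a\log n$ has threshold $(1-\lambda)a\log n\log\log n$.*

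*Proof.* Lemma 3.1 gives $K_n\le(1+o(1))L_n$. The upper bound follows from lemma 3.3 with $\Gamma=G$, $\rho=\lambda+\epsilon$ and $\epsilon$ small.

For the lower bound, take $Q_n=P_n$ whenever the first term attains the maximum. Otherwise put
$$\ell=\log(n/L_n),\qquad m=(1-\delta/2)L_n/\log\ell,\qquad s=\lceil m/\ell\rceil,\qquad D=\sqrt{\log\ell}.$$
In this case $m=\Omega(\log n)$, so $s=\Theta(m/\ell)$. Choose a *core* of $s$ vertices. Give pairs within the core probability $\min(1,D/s)$, pairs with one end in the core probability $m/(sn)$, and all other pairs probability $p$. Then
$$K_n\le sD\log\frac{nD}{\lambda s}+m\log\frac\ell\lambda=O(mD)+(1+o(1))m\log\ell=(1-\delta/2+o(1))L_n.$$
So $(Q_n)\in\mathscr N(\lambda,L)$ by lemma 3.1.

Since $D\to\infty$, the core has a component with $(1-o_P(1))s$ vertices. Given the graph on the core, each outside vertex is adjacent to this component independently, with probability $(1-o_P(1))m/n$. This is also independent of the graph outside the core.

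Fix $k$, and consider the components $A$ of the outside graph with $|A|\le k$. The total size of those that become attached has conditional mean $(1+o_P(1))(m/n)\sum_{|A|\le k}|A|^2$, and conditional variance at most $k$ times its mean. Moreover, $n^{-1}\sum_{|A|\le k}|A|^2\to\mathbb E[Z;Z\le k]$ in probability, where $Z$ is the total progeny of a Poisson($\lambda$) branching process. Since $\mathbb EZ=1/(1-\lambda)$, letting $k\to\infty$ gives $|\mathscr C_{\max}|\ge(1-o_P(1))m/(1-\lambda)$. $\square$

### 4.3 Component sizes at the critical point

Let $\lambda=1$. For $B\ge0$, put $\mathscr K_B=\{c\in l^2_\downarrow:\sum_jc_j\le B\}$. This set is compact, because it is closed and $\sum_{j>k}c_j^2\le B^2/k$ on it.

For $c\in\mathscr K_B$, take nodes of masses $X_i^\theta$ and add massless *hubs* $j=1,2,\dots$. Given $X^\theta$, join hub $j$ to node $i$ independently with probability $1-\exp(-c_jX_i^\theta)$. Let $\mu_{\theta,c}$ be the law of the ranked component masses. It is a law on $l^2_\downarrow$ (see appendix A), and $\mu_{\theta,0}=\mu_\theta$. Hubs of this kind underlie the non-standard multiplicative coalescents of Aldous and Limic (1998).

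**Theorem 4.3.** *Suppose that $L_n/(n^{1/3}\log\log n)\to B\in[0,\infty)$.*

*(i) If $(Q_n)\in\mathscr N(1,L)$ and $\theta_n\to\theta\in\mathbb R$, then $\mathbf X(G)$ is tight in $l^2_\downarrow$. Every subsequential limit law is a mixture of the laws $\mu_{\theta,c}$, $c\in\mathscr K_B$.*

*(ii) If $(Q_n)\in\mathscr N(1,L)$, then $n^{-2/3}|\mathscr C_{\max}|$ tends in probability to $0$ when $\theta_n\to-\infty$, and to $\infty$ when $\theta_n\to\infty$.*

*(iii) If $B>0$, every $\mu_{\theta,c}$ with $\theta\in\mathbb R$ and $c\in\mathscr K_B$ is the limit law for some member of $\mathscr N(1,L)$ with $\theta_n\to\theta$.*

*(iv) If $c\ne0$, then $\mu_{\theta,c}$ is not a mixture of the laws $\mu_{\theta'}$, $\theta'\in\mathbb R$.*

**Corollary 4.4.** *Let $L_n\to\infty$.*

*(a) The sequence $n^{-2/3}|\mathscr C_{\max}|$ is tight in $(0,\infty)$ for every member of $\mathscr N(1,L)$ if and only if $L_n=O(n^{1/3})$.*

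*(b) Every member of $\mathscr N(1,L)$ for which $\theta_n$ has a finite limit $\theta$ has limit law $\mu_\theta$ if and only if $L_n=o(n^{1/3}\log\log n)$.*

The proof writes $G$ as the union of a graph with nearly constant edge probabilities and a sparse independent graph that forms the hubs. Call a graph $G^-$ with independent edges *flat* if, for some $\eta=o(n^{-1/4})$, its edge probabilities satisfy
$$q^-_e\le\frac{1+\eta}n,\qquad\sum_e\Bigl(\frac{1-\eta}n-q^-_e\Bigr)_+=o(n^{2/3}).$$
Its *parameter* is the value of $\theta_n$ computed from $q^-$.

**Lemma 4.5.** *Let $G^-$ be flat with parameter tending to $\theta$, and let $W$ be a deterministic set of $o(n^{2/3})$ vertices. Then $\mathbf X(G^--W)$ has limit law $\mu_\theta$.*

*Proof.* All graphs in this proof are restricted to $[n]\setminus W$. Let $G^0\supseteq G^-$ have probabilities $q^0_e=\max(q_e^-,(1-\eta)/n)$, coupled independently across pairs. Passing to $q^0$ and deleting $W$ change the mean degree by $o(n^{-1/3})$. Lemma 3.4, applied on $n-|W|$ vertices, and theorem 2.1 show that $\mathbf X(G^0)$ has limit law $\mu_\theta$. In particular, $\mathcal E=\{S(G^0)\le Mn^{4/3}\}$ has probability close to one when $M$ is large.

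Pass from $G^0$ to $G^-$ one pair at a time, in a fixed order. Let $\Gamma_e$ be the intermediate graph at the step for $e=uv$, with $e$ omitted. If $e$ is deleted in this step, $S$ decreases by at most $2Y_uY_v$. Here $Y_u$ is one plus the total size of the components of $\Gamma_e-\{u,v\}$ adjacent to $u$, and $Y_v$ is defined likewise.

Given $\Gamma_e-\{u,v\}$, the variables $Y_u$, $Y_v$ and the state of $e$ are independent. The event $\mathcal E$ implies $S(\Gamma_e-\{u,v\})\le Mn^{4/3}$, and then both conditional means are at most $1+2Mn^{1/3}$. Hence
$$\mathbb E\bigl[S(G^0)-S(G^-);\mathcal E\bigr]\le2(1+2Mn^{1/3})^2\sum_e(q_e^0-q_e^-)=o(n^{4/3}).$$

The nonzero eigenvalues of the matrix $(1_{\{u\leftrightarrow v\}})$ are the component sizes. The Hoffman–Wielandt inequality therefore gives the bound
$$\|\mathbf X(G^0)-\mathbf X(G^-)\|_2^2\le n^{-4/3}\bigl(S(G^0)-S(G^-)\bigr),$$
which also appears in Aldous (1997). The right-hand side is $o_P(1)$. $\square$

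For a graph $F$, let $C_1,C_2,\dots$ be its components with at least two vertices, in decreasing order of size, and let $W$ be their union. Define
$$c^F=n^{-1/3}(|C_j|)_{j\ge1},\qquad D^F=\max_j\sum_{u\in C_j}\sum_{v\ne u}|q^-_{uv}-1/n|.$$

**Lemma 4.6.** *Let $G^-$ be flat with parameter tending to $\theta$. Let $F$ be deterministic, with $|W|=o(n^{2/3})$, $D^F=o(n^{1/3})$ and $c^F\to c\in\mathscr K_B$ in $l^2_\downarrow$. Then $\mathbf X(G^-\cup F)$ has limit law $\mu_{\theta,c}$.*

*Proof.* Condition on $G^--W$, and let $A_1,A_2,\dots$ be its ranked components. Contract every $A_i$ and every $C_j$ to a node. Give each node a mass $x$ equal to its size divided by $n^{2/3}$. Give $C_j$ the weight $w=c_j^F$, and $A_i$ the weight $w=0$. Distinct nodes $\alpha,\beta$ are then joined independently, with probability at most $2(x_\alpha w_\beta+w_\alpha x_\beta)$.

Let $J$ consist of the first $k$ nodes $A_i$ and the first $k^2$ nodes $C_j$. By lemma 4.5, as $n\to\infty$ the four norms
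$$\|x_{J^c}\|_2,\qquad\|w_{J^c}\|_2,\qquad\|x_J\|_1,\qquad\|w_J\|_1$$
converge jointly in distribution, to limits bounded respectively by
$$\Bigl(\sum_{i>k}(X^\theta_i)^2\Bigr)^{1/2},\qquad B/k,\qquad\sqrt k\,\|X^\theta\|_2,\qquad B.\tag{4.1}$$
By lemma A.1, the $l^2$-error caused by keeping only the nodes in $J$ tends to zero in probability, as $n\to\infty$ and then $k\to\infty$. The same truncation applies to the graph that defines $\mu_{\theta,c}$. It therefore suffices to identify the limit of the graph on $J$.

For fixed indices, the masses of the $C_j$ tend to zero, and so do the probabilities of edges between them. Let $\mathcal E=\{S(G^--W)\le Mn^{4/3}\}$, and let $A(v)$ be the component of $v$ in $G^--W$. Removing $v$, as in the previous proof, gives $\mathbb E[|A(v)|;\mathcal E]\le1+2Mn^{1/3}$. Consequently,
$$\mathbb E\Bigl[|A_i|\sum_{u\in C_j,\,v\in A_i}|q^-_{uv}-1/n|;\mathcal E\Bigr]\le(1+2Mn^{1/3})D^F=o(n^{2/3}).$$
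Since $n^{-2/3}|A_i|$ has an almost surely positive limit in distribution,
$$\sum_{u\in C_j,\,v\in A_i}q^-_{uv}=\frac{|C_j||A_i|}n+o_P(1).$$
The conditional probabilities of joining $C_j$ to $A_i$ thus converge, jointly with the masses, to $1-\exp(-c_jX_i^\theta)$. $\square$

*Proof of theorem 4.3.* Let $(Q_n)\in\mathscr N(1,L)$. By lemma 3.1, $K_n\le(B+o(1))n^{1/3}\log\log n$. Put
$$\eta=n^{-3/10},\qquad q_e^-=\min\Bigl(q_e,\frac{1+\eta}n\Bigr),\qquad r_e=\frac{q_e-q_e^-}{1-q_e^-}.$$
Then $G$ is distributed as $G^-\cup F$, where $G^-$ and $F$ are independent and have edge probabilities $q^-$ and $r$. Note that $K_n/\eta=O(n^{19/30}\log\log n)$. By (3.2), $G^-$ is flat with parameter $\theta_n+o(1)$, and $|W|=O_P(n^{19/30}\log\log n)$.

Fix $0<\epsilon<\frac12$. We have $r_e\le q_e$ and $r_e\le2|q_e-1/n|$. So lemma 3.3 applies to $\Gamma=F$, with $\rho=2\epsilon$ and $L=(B+\epsilon)n^{1/3}\log\log n$. It gives
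$$|U|\le\Bigl(\frac{B+\epsilon}{1-2\epsilon}+o_P(1)\Bigr)n^{1/3},\qquad|U\cap H_\epsilon|=o_P(n^{1/3}).$$
The components $C_j$ outside $U$ have squared sizes summing to at most $a|W|\log n=o_P(n^{2/3})$. Also, $\sum_v|q^-_{uv}-1/n|$ is at most $1$ for every $u$, and at most $\epsilon$ for light $u$. Thus
$$D^F\le a\log n+\epsilon|U|+|U\cap H_\epsilon|.$$
As $\epsilon$ is arbitrary, we conclude that
$$\operatorname{dist}(c^F,\mathscr K_B)=o_P(1),\qquad D^F=o_P(n^{1/3}),\qquad|W|=o_P(n^{2/3}).\tag{4.2}$$

(i) By compactness, every subsequence has a further subsequence along which $c^F$ converges in distribution to a random $c\in\mathscr K_B$. Use Skorokhod's representation to make this convergence and (4.2) almost sure. Then apply lemma 4.6 conditionally on $F$.

(ii) By (3.4), $\theta_n=O(\sqrt{\log\log n})$. For fixed $\theta$, multiply $q^-$ by
$$\frac{1+\theta n^{-1/3}}{1+\theta_nn^{-1/3}}=1+o(\eta).$$
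The resulting graph is flat, with $2\eta$ in place of $\eta$, and has limit law $\mu_\theta$ by lemma 4.5.

If $\theta_n\to\infty$, this graph can be coupled as a subgraph of $G$, and we let $\theta\to\infty$. If $\theta_n\to-\infty$, it can be coupled to contain $G^-$, and letting $\theta\to-\infty$ gives $\|\mathbf X(G^-)\|_2=o_P(1)$. The contracted graph in the proof of lemma 4.6 then has $\|x\|_2=o_P(1)$ and $\|w\|_2=O_P(1)$. Lemma A.1 with $J=\emptyset$ gives $\|\mathbf X(G)\|_2=o_P(1)$.

(iii) Let $\epsilon_n\downarrow0$. Choose disjoint cores of sizes
$$s_j=\lfloor(1-\epsilon_n)c_jn^{1/3}/\log n\rfloor,\qquad s=\sum_js_j.$$
Let $F$ contain a fixed spanning path of each core. Let it also join each core vertex to each vertex outside the cores, independently with probability $\log n/n$. Let $G^-$ be an independent homogeneous graph with parameter $\theta$. Then $G=G^-\cup F$ has independent edges and $\theta_n\to\theta$. Its entropy satisfies
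$$K_n\le O(n^{1/3})+s\log n+s(2+\log n)\log(2+\log n)\le(1-\epsilon_n)Bn^{1/3}\log\log n+O(n^{1/3}).$$
If $\epsilon_n$ decreases slowly enough, lemma 3.1(ii) applies.

The expected number of outside vertices with two neighbours in $F$ is at most $n(s\log n/n)^2=O(n^{-1/3})$. So whp the cores lie in distinct components of $F$. The size of core $j$ plus its number of neighbours is $(c_j+o_P(1))n^{1/3}$, and has mean at most $2c_jn^{1/3}$. Hence $c^F\to c$ in $l^1$, in probability. As $D^F\le|\theta|n^{-1/3}|W|=O_P(1)$, lemma 4.6 gives the limit $\mu_{\theta,c}$.

(iv) Given $X^\theta$, the total mass of the nodes adjacent to hubs has mean at most $\|c\|_1\|X^\theta\|_2^2$, so it is finite. Merging a summable family of masses changes the sum in (2.1) by $o(1)$ as $\epsilon\downarrow0$. Thus (2.1) also holds under $\mu_{\theta,c}$, and the only mixture that could equal $\mu_{\theta,c}$ is $\mu_\theta$ itself.

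But (2.1) implies $\sum_iX_i^\theta=\infty$, so a hub with $c_1>0$ almost surely joins infinitely many nodes. The $l^2$-norm therefore increases strictly, almost surely, and $\mu_{\theta,c}\ne\mu_\theta$. $\square$

*Proof of corollary 4.4.* If $L_n=O(n^{1/3})$, then $\theta_n=O(1)$ by lemma 3.1 and (3.4), and theorem 4.3(i) gives tightness. Otherwise $L_n/n^{1/3}\to\infty$ along a subsequence. On that subsequence take the homogeneous graph with $\theta_n=\min(L_nn^{-1/3},\log n)^{1/2}$, and elsewhere take $Q_n=P_n$. This sequence lies in $\mathscr N(1,L)$ by lemma 3.1, and violates tightness. This proves (a).

Sufficiency in (b) is theorem 4.3(i) with $B=0$. For necessity, choose $B>0$ and a subsequence on which $L_n\ge Bn^{1/3}\log\log n$. Use parts (iii) and (iv) there, with $\theta=0$ and $c\ne0$, and take $Q_n=P_n$ elsewhere. $\square$

### 4.4 Connectedness and disconnectedness

Above the connectivity threshold, the cheapest way to disconnect the graph is to isolate one prescribed vertex. Here the rate can be determined up to a bounded factor.

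**Theorem 4.7.** *Suppose that $\lambda=O(\log n)$ and $\omega=\lambda-\log n\to\infty$. Every member of $\mathscr N(\lambda,L)$ is connected whp if and only if $\lambda-L_n\to\infty$.*

*Proof.* Setting $q_{1v}=0$ for all $v$, and $q_e=p$ otherwise, gives a disconnected graph with $dQ_n/dP_n\le(1+o(1))e^\lambda$. If $\lambda-L_n$ is bounded above along a subsequence, use this law there and $P_n$ elsewhere. This proves necessity.

Now let $\lambda-L_n\to\infty$. Lemma 3.1 gives $K_n=O(\log n)$. By (3.3), $|H_1|=O(\log^2n)$ and $|H_{\lambda/2}|=O(1)$. Put $V=[n]\setminus H_1$.

A vertex in $H_1\setminus H_{\lambda/2}$ has expected degree at least $\lambda/2-o(1)$ into $V$, so whp all these vertices have a neighbour in $V$. The event that some vertex of $H_{\lambda/2}$ has no neighbour in $V$ has $P_n$-probability $O(e^{-\lambda})=o(e^{-L_n})$. By remote contiguity its $Q_n$-probability tends to zero.

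It remains to show that $G[V]$ is connected. For $A\subset V$ of size $k\le n/2$, the expected number of edges from $A$ to $V\setminus A$ is at least
$$k\bigl(\lambda(1-k/n)-2\bigr)\ge k\bigl(\log(n/k)+\omega/2-3\bigr),$$
where we used $(k/n)\log n\le1+\log k$. Since $\binom nk\le(en/k)^k$, the probability that some such cut is empty is at most $\sum_{k\ge1}e^{-k(\omega/2-4)}=o(1)$. $\square$

Below the connectivity threshold, it can pay to combine prescribed edges with an increase of the mean degree.

**Theorem 4.8.** *Let $\lambda=\kappa\log n$ with $0<\kappa<1$ fixed. Disconnectedness has threshold $\gamma(\kappa)n\log n$, with $\gamma$ as in (1.1).*

*Proof.* Put
$$\psi(d)=d\log(d/\kappa)-d+\kappa,\qquad g(d)=1-d+\tfrac12\psi(d).$$
Then $g$ decreases on $(0,e^2\kappa]$, and $\gamma(\kappa)=\min_{k\ge1}g(1/k)>0$.

*Construction.* Fix $k$ and $\epsilon>0$. Partition $[n]$ into $N=\lfloor n/k\rfloor$ paths of at least $k$ vertices each, and give their edges probability one. Give all other pairs probability $(1+\epsilon)\log n/(kn)$. After contracting the paths, the edge probabilities are at least $(1+\epsilon-o(1))\log N/N$, so the graph is connected whp. Its entropy is
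$$K_n=\Bigl(1-\frac1k+\frac12\psi\Bigl(\frac{1+\epsilon}k\Bigr)+o(1)\Bigr)n\log n.$$
Choose the optimal $k$ and a small $\epsilon$, and apply lemma 3.1(ii).

*Lower bound.* Suppose that $K_n=O(n\log n)$, and that $G$ is connected with probability bounded away from zero along a subsequence. By lemma 3.1(i), it suffices to prove that $K_n\ge(\gamma(\kappa)-o(1))n\log n$ along it.

Fix $0<\epsilon<\frac12$. Call a pair *weak* if $q_e\le n^{-1/2}$, *strong* if $q_e\ge1-\epsilon$, and *medium* otherwise. By (3.1), for large $n$, strong pairs have $h_e\ge(1-2\epsilon)\log n$ and all non-weak pairs have $h_e\ge\frac13q_e\log n$. So the probabilities of the non-weak pairs sum to $O(n)$, and there are $O(n^{3/2})$ such pairs.

Call the components of the graph of strong pairs *blocks*, including singletons. Let $\tilde q$ equal $q$ on weak pairs, and zero on all other pairs and on the diagonal. For a block $C$, put
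$$d_C=\frac1{\log n}\sum_{u\in C}\sum_{v\in[n]}\tilde q_{uv}.$$

We claim that only $o(n)$ blocks have $d_C<1-\epsilon$. If not, then along a further subsequence there are $\Omega(n)$ such blocks. By Markov's inequality, for some constant $M$, we can keep $\Omega(n)$ of them that have size at most $M$ and whose incident medium pairs have probabilities summing to at most $M$.

No strong pair leaves a block. Using $-\log(1-q)\le q/(1-q)$, the probability $\pi_C$ that no edge leaves a kept block satisfies
$$\pi_C\ge\exp\bigl(-(1-\epsilon+o(1))\log n-M/\epsilon\bigr)\ge n^{-1+\epsilon/2}.$$
For two kept blocks, the joint probability is
$$\pi_C\pi_{C'}\prod_{u\in C,\,v\in C'}(1-q_{uv})^{-1}=\pi_C\pi_{C'}\bigl(1+O(n^{-1/2}+m_{CC'})\bigr),$$
where $m_{CC'}$ sums the medium probabilities between them, so that $\sum_{C'}m_{CC'}\le M$. The number of isolated kept blocks thus has mean $\mu\to\infty$ and variance $O(\mu+n^{-1/2}\mu^2)$. Then $G$ is disconnected whp, a contradiction. The claim follows.

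A block $C$ contains at least $|C|-1$ strong pairs. For the weak pairs use (3.1), followed by Jensen's inequality for $\tilde q$ on each $C\times[n]$. The entries that were set to zero contribute only $O(n^{3/2}p)$. We obtain
$$\frac{K_n}{\log n}\ge\sum_C\Bigl((1-2\epsilon)(|C|-1)+\frac{|C|}2\psi\Bigl(\frac{d_C}{|C|}\Bigr)\Bigr)-o(n).$$

The function $\psi_+(d)=\psi(\max(d,\kappa))$ is at most $\psi$, nondecreasing, and Lipschitz on $[0,1]$. Replacing $\psi(d_C/|C|)$ by $\psi_+(1/|C|)$ therefore raises a summand by at most $O(\epsilon)$ if $d_C\ge1-\epsilon$, and by at most $O(1)$ otherwise. By the claim,
$$\frac{K_n}{n\log n}\ge\inf_{k\ge1}\Bigl(1-\frac1k+\frac12\psi_+\Bigl(\frac1k\Bigr)\Bigr)-O(\epsilon)-o(1).$$
For $k\le1/\kappa$, the expression in the infimum equals $g(1/k)$. For $k>1/\kappa$, it exceeds $1-\kappa=g(\kappa)\ge g(1/\lfloor1/\kappa\rfloor)$, because $g$ decreases on $[\kappa,2\kappa]$. So the infimum is at least $\gamma(\kappa)$. Let $\epsilon\downarrow0$. $\square$

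**Remark 4.9.** The optimal path size changes from $k$ to $k+1$ as $\kappa$ decreases through $e^{-3}(k+1)^k/k^{k+1}$. Thus $\gamma$ has infinitely many points of non-differentiability. Homogeneous perturbations are optimal to first order exactly when $\kappa\ge2e^{-3}$.

## 5 Conclusions and discussion

A rate of remote contiguity says considerably more when the perturbed law has independent edges. For the size of the giant component and the width of the critical window, homogeneous perturbations are extremal. For fragmentation, for the critical limit law, and for disconnectedness at small $\kappa$, the extremal perturbations are strongly inhomogeneous. They lie outside the uniformly small perturbations considered by Kleijn and Rizzelli (2024).

Theorem 4.3 determines which of the laws $\mu_{\theta,c}$ can enter a limit at a given rate, and realizes each of them. It does not determine which proper mixtures occur, and it does not classify limits when $L_n\gg n^{1/3}\log\log n$. It also concerns component sizes only. It would be interesting to know whether the metric scaling limit of the critical components is lost at the same rate.

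## Appendix A: Truncation of graphs with hubs

Consider countably many nodes with masses $x_\alpha\ge0$ and weights $w_\alpha\ge0$, where $x,w\in l^2$. Join distinct nodes independently with probabilities
$$R_{\alpha\beta}\le2(x_\alpha w_\beta+w_\alpha x_\beta).$$
Let $\mathbf m$ be the ranked component masses. For a finite set $J$, let $\mathbf m_J$ be those of the graph induced on $J$. Put
$$\xi=\|x_{J^c}\|_2,\qquad\chi=\|w_{J^c}\|_2,\qquad\tau=\xi\|w_J\|_1+\chi\|x_J\|_1.$$

**Lemma A.1.** *If $\xi\chi\le\frac18$, then for every $t>0$,*
$$\mathbb P\bigl(\|\mathbf m-\mathbf m_J\|_2>t\bigr)\le8\tau^2+\frac{4\xi\tau+2\xi}t,$$
*where the distance is taken to be infinite if the component masses are not square-summable.*

*Proof.* Let $R_0$ be the restriction of $R$ to $J^c\times J^c$, with zero diagonal. Its operator norm is at most $4\xi\chi\le\frac12$, so $\mathcal G=\sum_{k\ge0}R_0^k$ has norm at most $2$. The vector $y_\alpha=\sum_{\beta\in J}R_{\alpha\beta}$, $\alpha\notin J$, has norm at most $2\tau$. Counting paths gives three bounds:

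- The probability that two nodes of $J$ are joined by a path with nonempty interior in $J^c$ is at most $\langle y,\mathcal Gy\rangle\le8\tau^2$.
- The expected mass in $J^c$ connected to $J$ is at most $\langle x_{J^c},\mathcal Gy\rangle\le4\xi\tau$.
- The expected sum of squared component masses of the graph on $J^c$ is at most $\langle x_{J^c},\mathcal Gx_{J^c}\rangle\le2\xi^2$.

Outside the first event, distinct components of the graph on $J$ remain distinct. Ranking is a contraction in $l^2$. So $\|\mathbf m-\mathbf m_J\|_2$ is then at most the mass attached to $J$ plus the $l^2$-norm of the component masses on $J^c$. Markov's inequality completes the proof. $\square$

For the graph that defines $\mu_{\theta,c}$, give node $i$ weight $0$ and hub $j$ weight $c_j$. Let $J$ consist of the first $k$ nodes and the first $k^2$ hubs. The bounds (4.1) show that $\xi,\chi,\tau\to0$ almost surely as $k\to\infty$. Hence $\mathbf m\in l^2_\downarrow$ almost surely, and $\mathbf m_J\to\mathbf m$ in probability.
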